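# THE PRICE OF COHERENCE IN DISCRIMINATION BY CONDITIONAL $U$-STATISTICS

Claude

*Autonomous unpublished manuscript*

Conditional $U$-statistics attain the Bayes risk for predicting a label $h(Y_1,\dots,Y_k)$, whatever the distribution. We study how much is lost if the label must be obtained by predicting each response from its own covariate, with a common rule, and then applying $h$. Let $p$ be the Bayes probability of success. Over all kernels of degree two, the worst case is exactly the Cover–Hart bound. For locating the $r$th largest of $k$ continuous responses, $r\le (k+1)/2$, the worst-case probability of success is of order $p^2+p/\sqrt r+1/k$. This holds up to a factor $\log^2(4/p)$ in general, and up to absolute constants for the median and the maximum. For comparing two responses, an advantage $\gamma$ over coin tossing can shrink to $\gamma^{7/4-o(1)}$, but not below $2\gamma^2$.

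*AMS subject classifications.* Primary 62H30; secondary 62G05, 62G30.

*Key words and phrases.* Conditional $U$-statistics, nonparametric discrimination, Cover–Hart inequality, order statistics, intransitive dice.

**1. Introduction and main results.** This paper concerns the discrimination problem introduced in Section 3 of Stute (1994). Let $(X_i,Y_i)$, $1\le i\le k$, be independent copies of a random vector $(X,Y)$ in $\mathbb R^{d+s}$, and let $h$ be a Borel kernel with values in $\{1,\dots,M\}$. We observe $\mathbf X=(X_1,\dots,X_k)$ and have to guess $h(\mathbf Y)=h(Y_1,\dots,Y_k)$. With

$$m^j(\mathbf x)=\mathbb P(h(\mathbf Y)=j\mid \mathbf X=\mathbf x),$$

the largest possible probability of success is $S^*=\mathbb E\max_j m^j(\mathbf X)$. Stute [(1994), Theorem 3.1] showed that rules built from window or nearest neighbor conditional $U$-statistics reach $S^*$ in the limit, for every distribution.

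The answers of such a rule may contradict one another. Asked which of two responses is larger, it may prefer $x$ to $x'$, $x'$ to $x''$ and $x''$ to $x$. We ask how much of Stute's theorem survives if the answers must come from predictions of the responses themselves.

Let $Q$ be a Markov kernel from $\mathbb R^d$ to $\mathbb R^s$. Given $(\mathbf X,\mathbf Y)$, draw $\hat Y_i$ from $Q(X_i,\cdot)$, independently for $1\le i\le k$. We call the guess $h(\hat Y_1,\dots,\hat Y_k)$ a *coherent rule*, and set

$$S(Q)=\mathbb P\big(h(\hat Y_1,\dots,\hat Y_k)=h(\mathbf Y)\big),\qquad S^c=\sup_Q S(Q).$$

If $Q$ is chosen from an independent training sample, then $S^c$ bounds its probability of success at every sample size. This covers all rules based on a real-valued score. It also covers all single nearest neighbor rules, however the training sample has been edited or relabeled.

For $k=1$ we have $S^c=S^*$. Indeed, suitably relabeled single nearest neighbor rules are then universally consistent [Hanneke, Kontorovich, Sabato and Weiss (2021), Györfi and Weiss (2021)]. For general $k$, we may take for $Q$ the conditional law of $Y$ given $X$. The argument of Cover and Hart (1967), namely the Cauchy–Schwarz and Jensen inequalities, gives

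$$S^c\ \ge\ \mathbb E\sum_j m^j(\mathbf X)^2\ \ge\ \Gamma(S^*),\qquad \Gamma(p)=p^2+\frac{(1-p)^2}{M-1}. \tag{1.1}$$

In particular $S^c\ge\max\{(S^*)^2,1/M\}$. The best distribution-free guarantee for a given kernel is

$$\Phi_h(p)=\inf\{S^c:\ S^*\ge p\},$$

where the infimum is over distributions of $(X,Y)$. All our examples have $d=1$.

The first result says that, from degree two on, (1.1) cannot be improved without information on $h$.

THEOREM 1.1. *Let $M\ge2$ and $1/M\le p\le 1$. The infimum of $\Phi_h(p)$ over all symmetric Borel kernels $h:\mathbb R^2\to\{1,\dots,M\}$ equals $\Gamma(p)$.*

Our main result treats one of Stute's examples, in which $h(\mathbf Y)$ is the index of the $r$th largest of $k\ge 2$ real responses. Here $Y$ is assumed to have a continuous distribution function, and ties among the predictions are broken at random. By symmetry we may take $r\le(k+1)/2$. Write $\Phi_{k,r}$ for $\Phi_h$. Throughout, $c$ and $C$ denote positive absolute constants, which we have not tried to optimize.

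THEOREM 1.2. *For $k\ge2$, $1\le r\le(k+1)/2$ and $0<p\le1$,*

$$c\left\{p^2+\frac{p}{\sqrt r\,\log^2(4/p)}+\frac1k\right\}\ \le\ \Phi_{k,r}(p)\ \le\ C\left\{p^2+\frac p{\sqrt r}+\frac1k\right\}.$$

The two sides agree up to constants when $p\ge r^{-1/2}$. Since $p/\sqrt r\le p^2+1/r$, they also agree for every $p$ when $r=\lceil k/2\rceil$. Thus, for the median, the Cover–Hart bound has the right order along the entire curve. For instance, the Bayes rule may succeed with probability $k^{-1/2}$ while no coherent rule beats blind guessing by more than a constant factor.

For the maximum the logarithm can again be removed, and the conclusion is the opposite one.

THEOREM 1.3. *Let $r=1$, and let $Y$ have a continuous distribution function $F$. The coherent rule with score*

$$w(x)=\mathbb E\big[F(Y)^{k-1}\mid X=x\big]$$

*succeeds with probability at least $cS^*$, for every $k\ge2$.*

We do not know whether the logarithm in Theorem 1.2 can be removed for all intermediate ranks. For $k=2$ constant factors are uninformative, and the quantity of interest is the advantage over $1/2$. It is treated in Section 3.

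That $S^c$ can be smaller than $S^*$ is known from intransitive dice [Steinhaus and Trybuła (1959)]. Clémençon, Lugosi and Vayatis (2008) discuss pairwise ranking models in which a score is optimal. Kleinberg and Raghu (2018) obtain constant-factor guarantees for individual scores in the different problem of selecting a team. We are not aware of earlier determinations of the order of $\Phi_{k,r}$.

**2. Proofs.** The first proof is a counting argument in the spirit of Erdős and Moon (1965).

PROOF OF THEOREM 1.1. Since $\Gamma$ increases on $[1/M,1]$, (1.1) gives the lower bound and settles the case $p=1$. Fix $p<p'<1$ and $\varepsilon>0$.

Let $X$ and $I$ be independent and uniform on $[N]=\{1,\dots,N\}$, and put $Y=(X,I)$. We identify $[N]^2$ with the cells of a partition of $\mathbb R$ into intervals. Independently for each unordered pair $e\subset[N]$, generate a block $\omega_e=(g_e,\xi_{e1},\dots,\xi_{eN})$ as follows. The label $g_e$ is uniform on $\{1,\dots,M\}$. Given $g_e$, the $\xi_{ei}$ are independent, equal $g_e$ with probability $p'$, and are otherwise uniform on the remaining labels. Put

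$$h\big((x,i),(x',i')\big)=\xi_{\{x,x'\}i}\qquad\text{for }x<x',$$

extend by symmetry, and put $h=1$ if $x=x'$. The rule that answers $g_{\{X_1,X_2\}}$ shows that $S^*\ge p$ with probability tending to 1 as $N\to\infty$.

For a map $f=(f_1,f_2):[N]\to[N]^2$, let $a(f)$ be the probability, given the blocks, that $X_1\ne X_2$ and $h(f(X_1),f(X_2))=h(Y_1,Y_2)$. Drawing the values $f(x)$ independently from $Q(x,\cdot)$ shows that

$$S^c\le\max_f a(f)+1/N.$$

Fix $f$. Call $z\in[N]$ heavy if it has more than $N^{1/8}$ preimages under $f_1$. There are at most $N^{7/8}$ heavy points. Condition on all blocks whose pair contains a heavy point.

For a pair $e$ without heavy points, the predicted label either is $\xi_{ei}$ for a fixed $i$ or does not depend on $\omega_e$. It agrees with $\xi_{eI}$ with probability at most $\Gamma(p')+1/N$ in the first case, and $1/M\le\Gamma(p')$ in the second. So the conditional mean of $a(f)$ is at most $\Gamma(p')+3N^{-1/8}$.

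Changing one of the remaining blocks affects at most $1+N^{1/4}$ pairs, and hence changes $a(f)$ by at most $4N^{-7/4}$. By the bounded differences inequality [McDiarmid (1989)], $a(f)$ exceeds its conditional mean by $\varepsilon$ with probability at most $\exp(-\varepsilon^2N^{3/2}/4)$. There are only $N^{2N}$ maps. For large $N$, some realization therefore has $S^*\ge p$ and $S^c\le\Gamma(p')+2\varepsilon$. Let $p'\downarrow p$ and $\varepsilon\downarrow0$. □

For Theorem 1.2 we reverse the order and look for the $r$th smallest response. Call its value $T$ and its index the *winner*. Put

$$p_i=\mathbb P(Y_i=T\mid\mathbf X),\qquad b(u)=\binom{k-1}{r-1}u^{r-1}(1-u)^{k-r},\qquad u_0=\frac r{k+1}\le\frac12 .$$

If a coherent rule selects the index $\hat\imath$, then $S(Q)=\mathbb E\,p_{\hat\imath}$.

LEMMA 2.1. (i) *A sum of independent Bernoulli variables with total variance $v>0$ takes no value with probability greater than $v^{-1/2}$.*

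(ii) *Every coherent rule satisfies $\mathbb P(\hat\imath=i\mid X_i)\le2/\sqrt r$.*

(iii) *There is an absolute $c_0>0$ with the following property. If $B$ is binomial $(n,u)$ with $u\le1/2$ and $r/6\le nu\le r$, then $\mathbb P(B=j)\ge c_0/\sqrt r$ for all integers $0\le j\le\min(n,r-1)$ with $|j-nu|\le4\sqrt r$.*

PROOF. On $[-\pi,\pi]$, the characteristic function in (i) has modulus at most $e^{-v(1-\cos\theta)}\le e^{-2v\theta^2/\pi^2}$. Fourier inversion gives (i).

By the randomized probability integral transform, which also breaks the ties, we may assume that the $\hat Y_i$ are uniform on $(0,1)$. Then $\mathbb P(\hat\imath=i\mid X_i,\hat Y_i)=b(\hat Y_i)$. The function $b$ is largest at $(r-1)/(k-1)\le1/2$. For $r\ge2$, (i) bounds this value by $\{2/(r-1)\}^{1/2}\le2/\sqrt r$. For $r=1$, (ii) is trivial.

For $r$ above an absolute constant, (iii) follows from Stirling's formula. For the remaining $r$, use $\mathbb P(B=j)\ge(nu/j)^j4^{-nu}\ge24^{-r}$, where the first factor is read as 1 if $j=0$. □

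In the main example the covariate reports a rounded response, and occasionally the exact one. The Bayes rule can search among the few exact readings. By Lemma 2.1(ii), a coherent rule rarely lands on one of them.

LEMMA 2.2. *If $2\le\sigma\le\sqrt r/8$, there is a distribution with*

$$S^*\ge\frac1{1026\,\sigma}\qquad\text{and}\qquad S^c\le\frac{400}{\sigma^2}.$$

PROOF. Let $Y$ be uniform on $(0,1)$. Divide $(0,1)$ into cells of length $\sigma^2/(k+1)$, the two end cells possibly being shorter, so that $u_0$ is the midpoint of a cell. Put

$$W=\Big\{u:|u-u_0|\le\frac{2\sqrt r}{k+1}\Big\},\qquad V=\Big[\frac{u_0}2,\frac{3u_0}2\Big].$$

Then $W\subset V$, and all cells meeting $V$ have full length. Attach to each observation an independent coin with probability $1/\sigma$ of heads. Call the observation *exact* if the coin shows heads and $Y\in W$. For an exact observation let $X=Y$. Otherwise let $X$ be a code for the cell of $Y$, lying outside $(0,1)$.

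The variable $T$ has mean $u_0$ and variance at most $r/(k+1)^2$. Therefore

$$\mathbb P(T\notin W)\le1/4,\qquad \mathbb P(T\notin V)\le4/r\le\sigma^{-2}. \tag{2.1}$$

Given $T=u$, the other responses form independent uniform samples of size $r-1$ on $(0,u)$ and of size $k-r$ on $(u,1)$. For $u\in V$, both $(r-1)/u$ and $(k-r)/(1-u)$ lie between $(k+1)/3$ and $4(k+1)$. So the number of other responses in the cell of $T$ is conditionally a sum of independent Bernoulli variables, whose mean $\lambda(u)$ satisfies

$$\sigma^2/3\le\lambda(u)\le4\sigma^2,\qquad u\in V. \tag{2.2}$$

We first bound $S^*$. Condition on the cells of all $k$ responses, which are known from $\mathbf X$. They determine the cell of $T$, its length $\ell$, the number $\nu$ of responses in it and the rank of $T$ among them. These $\nu$ responses are independent and uniform on the cell, so $T$ has conditional variance at most $\ell^2/(4\nu)$.

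Let $J$ be the part of the cell within distance $2\ell/\sqrt\nu$ of the conditional mean of $T$. By the Chebyshev and Markov inequalities, each of the events "$T\notin J$" and "$J$ contains more than $64\sqrt\nu$ responses" has probability at most $1/16$. By (2.2), $\mathbb P(T\in W,\ \nu>64\sigma^2)\le1/8$. Hence, with probability at least $1/2$, we have $T\in W\cap J$ and $J$ contains at most $512\sigma$ responses.

Select at random one of the exact observations in $J$, if there is any. The coins are independent of the responses. On the event just described, the winner is thus exact with probability $1/\sigma$, and the number of its exact competitors in $J$ has mean at most 512. Jensen's inequality gives $S^*\ge1/(2\cdot513\,\sigma)$.

Now fix a coherent rule. Call a cell *crowded* if it contains at least $\sigma^2/12$ inexact observations. This property is determined by $\mathbf X$. We split $\mathbb E\,p_{\hat\imath}$ into three parts.

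Indices in uncrowded cells contribute at most the probability that the cell of $T$ is uncrowded. Given $T=u\in V$, the number of other inexact observations in that cell is a sum of independent Bernoulli variables with mean at least $\sigma^2/6$. Chebyshev's inequality and (2.1) bound this contribution by $25/\sigma^2$.

For an inexact observation in a crowded cell, symmetry gives $p_i\le12/\sigma^2$. These indices contribute at most $12/\sigma^2$.

Finally, let $i$ be exact, with value $u$ in a crowded cell. Let $v(u)\in(0,1)$ be the relative position of $u$ in the cell. Given $\mathbf X$, each inexact response in the cell lies below $u$ with probability at least $v(u)/2$, and above $u$ with probability at least $(1-v(u))/2$. Lemma 2.1(i) yields

$$p_i\le\frac{7\rho(u)}\sigma,\qquad\text{where }\rho(u)=\{v(u)(1-v(u))\}^{-1/2}.$$

The function $\rho$ has average $\pi$ on each half-cell and increases away from the midpoint. Since $W$ is centered at a midpoint, the average of $\rho$ on $W$ is at most $2\pi$. By Lemma 2.1(ii), the last contribution is at most

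$$k\cdot\frac1\sigma\cdot\frac2{\sqrt r}\cdot\frac7\sigma\int_W\rho(u)\,du\le\frac{112\pi}{\sigma^2}.$$

The three bounds add up to less than $400/\sigma^2$. □

LEMMA 2.3. *For each $0<\eta\le1$ there is a distribution with $S^*\ge c_0\eta/(e\sqrt r)$ and $S^c\le6/k+6\eta/r$.*

PROOF. Let $X\in\{0,1\}$ with $\mathbb P(X=1)=1/k$. Given $X=0$, let $Y$ be uniform on $(0,1)$. Given $X=1$, let $Y$ be uniform on $J=[u_0-1/(2k+2),\,u_0]$ with probability $\eta$, and uniform on $(1,2)$ otherwise.

With probability at least $1/e$, exactly one covariate equals 1. By Lemma 2.1(iii), $b\ge c_0/\sqrt r$ on $J$. Selecting that observation gives the bound for $S^*$.

Except with probability $4/k$, at least $3k/4\ge r$ covariates are 0. In that case $p_i\le4/(3k)$ whenever $X_i=0$. If $X_i=1$, then $i$ can win only when $Y_i\in J$. Since $u(1-u)\ge r/(4k+4)$ on $J$, Lemma 2.1(i) gives $p_i\le\eta\sqrt{8/r}$. By Lemma 2.1(ii), a coherent rule selects such an index with probability at most $2/\sqrt r$. Adding the three contributions completes the proof. □

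For the converse we mark a small set of observations that often contains the winner, and place their predictions where the $r$th smallest prediction is likely to be.

LEMMA 2.4. *If $S^*\ge p$, then $S^c\ge cp/\{\sqrt r\log^2(4/p)\}$.*

PROOF. We may take $Y$ uniform on $(0,1)$. Since $S^c\ge1/k$, we may also assume that $p\ge1/k$ and that $k$ exceeds a suitable absolute constant. Put $t=\log(4/p)>1$ and $y=4t/\sqrt r$. Then

$$G=\big[re^{-y}/k,\ r(1+y)/k\big]\subset(0,3/4].$$

By Chernoff's binomial bounds, $T$ falls on either given side of $G$ with probability at most $\exp\{-ry^2/(2+2y)\}\le e^{-t}$. Thus $\mathbb P(T\notin G)\le p/2$.

Denote the order statistics by $Y_{(j)}$, with $Y_{(0)}=0$, and set

$$H=\sup\big\{1/b(u):\ u\in G\cap[Y_{(r-1)},Y_{(r+1)}]\big\},\qquad\sup\emptyset=0.$$

As $b$ is unimodal, the supremum is attained at $Y_{(r-1)}$, at $Y_{(r+1)}$ or at an endpoint of $G$. On $G$, the densities of $Y_{(r+1)}$ and $Y_{(r-1)}$, divided by $b(u)$, are

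$$\frac{k(k-r)u}{r(1-u)}\le4k(1+y)\qquad\text{and}\qquad\frac{k(r-1)(1-u)}{(k-r+1)u}\le\frac{2r}u .$$

Moreover, for $u\in G$,

$$\frac{\mathbb P(Y_{(r-1)}\le u\le Y_{(r+1)})}{b(u)}=\frac{k(1-u)}{k-r+1}+\frac{ku}r\le3+y.$$

It follows that

$$\mathbb EH\le8ry(1+y)+4ry+6+2y\le200\,t^2\sqrt r=:\Lambda.$$

Let $g$ be the Bayes rule, with ties broken uniformly at random, and put

$$\psi(x)=\min\big\{1,\ \mathbb E[H1_{\{g(\mathbf X)=1\}}\mid X_1=x]\big\}.$$

By exchangeability, $k\,\mathbb E\psi(X)\le\Lambda$. Let $E_u$ be the event that exactly $r-1$ of $Y_2,\dots,Y_k$ lie below $u$. If $u\in G$, then $H\ge1/b(u)$ on $E_u$, whatever the value of $Y_1$. Since also $\mathbb P(E_u)=b(u)$, we get

$$b(u)\psi(x)\ge\mathbb P\big(g(x,X_2,\dots,X_k)=1,\ E_u\big),\qquad u\in G. \tag{2.3}$$

Mark each observation independently with probability $\psi(X_i)$. By (2.3), the winner is marked with probability

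$$k\,\mathbb E[b(Y_1)\psi(X_1)]\ge S^*-\mathbb P(T\notin G)\ge p/2.$$

The number of marks is binomial with mean at most $\Lambda$, so it exceeds $2\Lambda$ with probability at most $e^{-\Lambda/3}\le p/4$. Keep each mark independently with probability $\theta=\sqrt r/(4\Lambda)$. By Markov's inequality, with probability at least $p\theta/8$ the winner has a kept mark and the total number $n$ of kept marks satisfies $n-1<\sqrt r$. In particular $n\le r$.

Predict $u_0$ for the observations with kept marks, and independent uniform values for all others. This is a coherent rule. If the winner is placed $j$th among the $n$ tied predictions, it is selected when a binomial $(k-n,u_0)$ variable equals $r-j$. By Lemma 2.1(iii) this has probability at least $c_0/\sqrt r$. Hence $S^c\ge c_0p/(6400\,t^2\sqrt r)$. □

PROOF OF THEOREM 1.2. The lower bound follows from (1.1) and Lemma 2.4.

For the upper bound, let first $p\ge r^{-1/2}$ and put $\sigma=1/(1026p)$. If $\sigma\ge2$, Lemma 2.2 gives $\Phi_{k,r}(p)\le Cp^2$. If $\sigma<2$, then $p$ is bounded away from 0, and the example $Y=X$ gives the same bound.

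Now let $p<r^{-1/2}$ and put $\eta=ep\sqrt r/c_0$. If $\eta\le1$, apply Lemma 2.3. Otherwise monotonicity gives

$$\Phi_{k,r}(p)\le\Phi_{k,r}(r^{-1/2})\le C/r\le(Ce/c_0)\,p/\sqrt r.\qquad\square$$

PROOF OF THEOREM 1.3. Put $U=1-F(Y)$. The winner has the smallest $U_i$, and $w(X)=\mathbb E[(1-U)^{k-1}\mid X]$. Regard the tie-breaking variable as part of $X$. Let $D$ be the set of probability $1/(4k)$ on which the score is highest, and put $\lambda=\mathbb E[w(X)\mid X\in D]$. Then $\lambda\ge\mathbb Ew(X)=1/k$, we have $w\le\lambda$ off $D$, and the winner's covariate lies in $D$ with probability $\lambda/4$.

The rule succeeds if the winner is the only observation in $D$. For $u\le3/4$ we have $(1-u-1/(4k))^{k-1}\ge(1-u)^{k-1}/e$. The probability of success is therefore at least

$$\frac ke\,\mathbb E\big[1_D(X)(1-U)^{k-1}1_{\{U\le3/4\}}\big]\ge\frac{\lambda-4^{-(k-1)}}{4e}\ge\frac\lambda{8e}.$$

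It remains to show $S^*\le C\lambda$, and we may assume $\lambda\le1/e$. Let $L=\lfloor\log(1/\lambda)\rfloor\le\log k$. For $1\le l\le L$, put

$$\xi_l(x)=1_{\{x\notin D\}}\,\mathbb P(l-1<kU\le l\mid X=x).$$

Since $(1-l/k)^{k}\ge e^{-l-l^2/k}\ge e^{-l-1}$, the bound on $w$ gives

$$\sum_l e^{-l}\xi_l(x)\le e\lambda,\qquad\text{and hence}\qquad\xi_l(x)\le\varepsilon_l:=e^{l+1-L}. \tag{2.4}$$

Set $\Delta_l=\sum_{j=1}^k\{\mathbb E\xi_l(X)-\xi_l(X_j)\}$ and $\Delta=\sum_l\Delta_l^+$. Note that $k\sum_{a<l}\mathbb E\xi_a(X)\ge l-5/4$. If $X_i\notin D$, the conditional probability that $i$ wins with $kU_i\le L$ is thus at most

$$\sum_l\xi_l(X_i)\exp\Big\{1-\sum_{j=1}^k\sum_{a<l}\xi_a(X_j)\Big\}\le e^{9/4+\Delta}\sum_le^{-l}\xi_l(X_i)\le e^{13/4+\Delta}\lambda.$$

Also $\mathbb P(k\min_i U_i>L)\le e^{-L}\le e\lambda$. Consequently

$$S^*\le\lambda\big(1/4+e+e^{13/4}\,\mathbb Ee^{\Delta}\big).$$

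Since $\xi_l\ge0$ and $k\,\mathbb E\xi_l^2(X)\le\varepsilon_l$ by (2.4), we have $\mathbb Ee^{\theta\Delta_l}\le e^{\theta^2\varepsilon_l/2}$ for $\theta>0$. Let $K=\sum_l\sqrt{\varepsilon_l}<5$. Hölder's inequality with exponents $\theta_l=K/\sqrt{\varepsilon_l}$ yields

$$\mathbb Ee^\Delta\le\prod_l\big(1+\mathbb Ee^{\theta_l\Delta_l}\big)^{1/\theta_l}\le1+e^{K^2/2}.\qquad\square$$

**3. Pairwise comparisons.** Stute's first example asks whether $Y_1\le Y_2$. We again take $Y$ continuous. Then $S^c$ is the largest concordance probability of a possibly randomized score. With

$$A(x,x')=\mathbb E[\operatorname{sign}(Y_1-Y_2)\mid X_1=x,\ X_2=x'],$$

we have

$$S^*-\tfrac12=\tfrac12\mathbb E|A(X_1,X_2)|,\qquad S(Q)-\tfrac12=\tfrac12\mathbb E\big[A(X_1,X_2)\operatorname{sign}(\hat Y_1-\hat Y_2)\big]. \tag{3.1}$$

Every tournament can be realized by dice [Moon and Moser (1967)], and most tournaments are far from transitive [Erdős and Moon (1965)]. The difficulty is to keep the margins $|A|$ large at the same time. Alon (2002) realizes every tournament on $N$ vertices with margins of order $N^{-1/2}$ by a random ordering. That ordering, however, is not required to come from independent responses.

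THEOREM 3.1. *For $0<\gamma\le1/2$,*

$$2\gamma^2\ \le\ \Phi_{2,1}\big(\tfrac12+\gamma\big)-\tfrac12\ \le\ \gamma^{7/4}\exp\big\{C\sqrt{\log(1/\gamma)}\big\}.$$

The example rests on an identity for bilinear forms over a finite field. The identity is classical [Delsarte (1978)], and a related Fourier computation was used in communication complexity by Sun and Wang (2012). We were led to it by the observation that matrices with flat spectrum can be close in $\mathcal L_1$ to matrices of low rank [Alman and Williams (2017), Malykhin (2022)].

Let $\mathcal G$ be the additive group of $t\times t$ matrices over $\mathbb F_2$, with the uniform distribution. For a subspace $W\subset\mathbb F_2^t$ of dimension $j$, put $c_W=2^{j(j+1)/2}$, and define

$$\varphi(z)=\sum_{W\subset\ker z}(-1)^{\dim W}c_W,\qquad z\in\mathcal G.$$

LEMMA 3.2. *The mean of $|\varphi|$ is at least $1/4$. Convolution with $\varphi$ has norm $\delta=2^{-t(t-1)/2}$ on $\mathcal L_2(\mathcal G)$.*

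PROOF. We have $\varphi=1$ on the invertible matrices, whose proportion is $\prod_{i=1}^t(1-2^{-i})>1/4$.

The matrices vanishing on a $j$-dimensional subspace $W$ form a subgroup of index $2^{tj}$. Under the entrywise pairing, its annihilator consists of the matrices $\zeta$ whose row space $R(\zeta)$ lies in $W$. Since $c_W2^{-tj}=\delta\,2^{\binom{t-j}2}$, the Fourier coefficients of $\varphi$ are

$$\hat\varphi(\zeta)=(-1)^t\delta\sum_{W\supset R(\zeta)}(-1)^{t-\dim W}\,2^{\binom{t-\dim W}2}=(-1)^t\delta\prod_{i=0}^{t-\operatorname{rank}\zeta-1}(1-2^i),$$

by the $q$-binomial theorem. The product is 1 if $\zeta$ is invertible and 0 otherwise. □

PROOF OF THEOREM 3.1. The lower bound is (1.1). For the upper bound, put $Z_t=\sum_W\sqrt{c_W}$. The number of $j$-dimensional subspaces lies between $2^{j(t-j)}$ and $4\cdot2^{j(t-j)}$, and $j(t-j)+j^2/4$ has maximum $t^2/3$ over real $j$. Hence

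$$Z_t=2^{t^2/3+O(t)}. \tag{3.2}$$

Assign distinct positive integers $a(W,f)$ to the pairs consisting of a subspace $W$ and a linear map $f:W\to\mathbb F_2^t$. Let $X$ be uniform on $\mathcal G\times\{0,1\}$, coded as a finite subset of $\mathbb R$. Given $X=(z,\tau)$, draw independently a subspace $W$ with probability $\sqrt{c_W}/Z_t$, a fair sign $\epsilon$ and a uniform variable $U$ on $(-1/10,1/10)$. Set

$$Y=\epsilon\,a(W,z|_W)+\frac\tau3(-1)^{\dim W}+U.$$

Compare independent responses with covariates $(z,\tau)$ and $(z',\tau')$. The last two terms of $Y$ add up to less than $1/2$ in absolute value, so the integer terms decide whenever they differ. This case contributes 0 to $A$, as we see by reversing both signs.

The integer terms agree exactly when the signs agree, the same $W$ is drawn twice, and $W\subset\ker(z-z')$. The expected sign of the difference is then $(\tau-\tau')(-1)^{\dim W}$. Therefore

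$$A\big((z,\tau),(z',\tau')\big)=\frac{(\tau-\tau')\,\varphi(z-z')}{2Z_t^2}.$$

Lemma 3.2 and (3.1) now give

$$S^*-\frac12\ge\frac1{32Z_t^2} \tag{3.3}$$

and, for all functions $f$ and $g$ of the covariate,

$$\big|\mathbb E[A(X_1,X_2)f(X_1)g(X_2)]\big|\le\frac\delta{4Z_t^2}\,\|f(X)\|_2\,\|g(X)\|_2. \tag{3.4}$$

Fix $Q$. As in Lemma 2.1, we may assume that $\hat Y_i$ is uniform on $(0,1)$. We use the dyadic decomposition of a triangle [cf. Kwapień and Pełczyński (1970)]. Up to a null set, $\{u_1>u_2\}$ is the disjoint union of the sets $I^+\times I^-$, where $I$ runs through the dyadic intervals and $I^+$, $I^-$ are its right and left halves. By (3.1) and the antisymmetry of $A$,

$$S(Q)-\tfrac12=\sum_I\mathbb E\big[A(X_1,X_2)\,Q(X_1,I^+)\,Q(X_2,I^-)\big].$$

If $I$ has length $2^{-l}$, then $Q(X,I^\pm)$ has mean $2^{-l-1}$. It is bounded by $\min(1,2^{t^2-l})$, because $X$ is uniform on $2^{t^2+1}$ points. There are $2^l$ such intervals, so (3.4) and (3.2) yield

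$$S^c-\frac12\le\frac\delta{8Z_t^2}\sum_{l\ge0}\min(1,2^{t^2-l})=\frac{(t^2+2)\delta}{8Z_t^2}=2^{-7t^2/6+O(t)}. \tag{3.5}$$

Take the largest $t\ge1$ with $32Z_t^2\le1/\gamma$. If there is none, $\gamma$ is bounded away from 0 and the claim is trivial. Otherwise $S^*\ge1/2+\gamma$ by (3.3), and $\gamma=2^{-2t^2/3+O(t)}$ by (3.2). The right side of (3.5) is then $\gamma^{7/4}2^{O(t)}$, with $t=O(\sqrt{\log(1/\gamma)})$. □

In this example nothing is gained by ordering a large batch of test points jointly, say by sorting them with Stute's rule. Any such ordering defines a kernel $Q$, namely the empirical law of the positions given to each covariate value. Since $X$ takes finitely many values, the expected proportion of correctly ordered pairs is at most $S^c+o(1)$ as the batch grows.

Theorem 3.1 places the exponent of the worst-case advantage between $7/4$ and $2$. We have not determined its exact value.

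## REFERENCES

ALMAN, J. and WILLIAMS, R. (2017). Probabilistic rank and matrix rigidity. In *Proc. 49th ACM Symposium on Theory of Computing* 641–652.

ALON, N. (2002). Voting paradoxes and digraphs realizations. *Adv. in Appl. Math.* **29** 126–135.

CLÉMENÇON, S., LUGOSI, G. and VAYATIS, N. (2008). Ranking and empirical minimization of $U$-statistics. *Ann. Statist.* **36** 844–874.

COVER, T. M. and HART, P. E. (1967). Nearest neighbor pattern classification. *IEEE Trans. Inform. Theory* **13** 21–27.

DELSARTE, P. (1978). Bilinear forms over a finite field, with applications to coding theory. *J. Combin. Theory Ser. A* **25** 226–241.

ERDŐS, P. and MOON, J. W. (1965). On sets of consistent arcs in a tournament. *Canad. Math. Bull.* **8** 269–271.

GYÖRFI, L. and WEISS, R. (2021). Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *J. Mach. Learn. Res.* **22**. arXiv:2010.00636.

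HANNEKE, S., KONTOROVICH, A., SABATO, S. and WEISS, R. (2021). Universal Bayes consistency in metric spaces. *Ann. Statist.* **49** 2129–2150.

KLEINBERG, J. and RAGHU, M. (2018). Team performance with test scores. *ACM Trans. Econ. Comput.* **6**.

KWAPIEŃ, S. and PEŁCZYŃSKI, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.* **34** 43–68.

MALYKHIN, Y. (2022). Matrix and tensor rigidity and $L_p$-approximation. *J. Complexity* **72**.

MCDIARMID, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge Univ. Press.

MOON, J. W. and MOSER, L. (1967). Generating oriented graphs by means of team comparisons. *Pacific J. Math.* **21** 531–535.

STEINHAUS, H. and TRYBUŁA, S. (1959). On a paradox in applied probabilities. *Bull. Acad. Polon. Sci.* **7** 67–69.

STUTE, W. (1994). Universally consistent conditional $U$-statistics. *Ann. Statist.* **22** 460–473.

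SUN, X. and WANG, C. (2012). Randomized communication complexity for linear algebra problems over finite fields. In *Proc. 29th Symposium on Theoretical Aspects of Computer Science* 477–488.
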